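\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\newcommand{\EX}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cout}{\mathcal{C}^{\mathrm{out}}}
\newcommand{\Cteam}{\mathcal{C}^{\mathrm{team}}}
\newcommand{\Csim}{\mathcal{C}^{\mathrm{sim}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Critical Size of Freelance Markets:\\ Capacity and Decentralized Hiring with Rare Skills}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A job that needs several skills can start only when a whole team is available at once. Freelance markets are known to serve nearly their average supply of such work when every skill is abundant. We ask how large the market actually has to be. For independently available freelancers, integer hours, and non-decomposable jobs of at most $d$ hours, we give a linear program that determines the capacity region within a factor depending only on $d$. If its constraints hold with a margin $K$ per additional team member, using teams that take at most one hour from each freelancer, then the relative loss is at most $8\sqrt{d\ln d/K}$. The order $K^{-1/2}$ is optimal. For single-category markets with one-hour tasks and Poisson numbers of single-skill freelancers, this yields an explicit critical size $n_*$. Serving a fraction $1-\alpha$ of a demand that is feasible on average requires size at least $(1-\alpha)n_*$, and any size above $64\alpha^{-2}d\ln d\cdot n_*$ suffices. At that size, each skill may still be absent in almost every epoch. Our allocation scheme acts locally, given a solution of the linear program, and keeps the hours on offer distributed exactly as a binomial random set.
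\end{abstract}

\section{Introduction}

Skilled work on freelance platforms is often done by teams. When the tasks of a job depend on each other, all of its workers must be found in the same allocation epoch. Hours that are offered when the complementary skills are missing are lost. A platform for such jobs therefore needs some minimum size before it becomes efficient.

Chatterjee, Varshney, and Vishwanath \cite{CVV} introduced a queueing model of these markets. They characterized its \emph{capacity region}, the set of job arrival rates that can be served with bounded backlog. That characterization averages an integer packing problem over all patterns of availability, so they also defined an \emph{outer region}, which compares average demand with average supply one skill at a time. They observed that the two regions can be far apart. They then gave schemes that approach the outer region when the demand for every skill grows polynomially in the number of job types. Related large-system guarantees for jobs with precedence constraints appear in \cite{CBVV}.

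This leaves open a basic question: \emph{at what size does a given market begin to attain its outer region?} The supply per skill does not determine the answer. Suppose each skill is offered, for one hour, by a Poisson number of freelancers with mean $n$. Let the job types be the edges of a $D$-regular graph on the skills, each requested at rate $n/D$. For every $D$, each skill has supply $n$ and demand $n$. If $D=1$, the market is efficient only when $n$ is large. If $D$ is large, a freelancer has many possible partners, and we will see that $n\gg1/D$ is enough. What matters is how often groups of skills that are needed together are present together.

In this paper we show that one first-moment inequality for each such group captures this effect, up to factors that do not depend on the number of skills, job types, or freelancers. We assume independent availability, integer hours, and jobs of at most $d$ hours. The inequalities define a \emph{team region}, which contains the capacity region and exceeds it by a factor of at most $d^24^{d-1}$ (Thm.~\ref{thm:team}). When they hold with a margin $K$, for teams that take at most one hour from each freelancer, the relative loss is $O(\sqrt{d\log d/K})$ (Thm.~\ref{thm:thick}). For single-category Poisson markets with single-skill freelancers and one-hour tasks, we obtain the critical size of every instance up to a factor depending only on $d$ and the tolerated loss (Thm.~\ref{thm:size}).

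The closest earlier results concern nearly perfect matchings in hypergraphs. Following Frankl and R\"odl \cite{FR} and Pippenger, Kahn \cite{Kahn} showed that a fractional matching with small pair weights can be rounded with vanishing loss when the edge size is fixed. Quantitative bounds are given in \cite{AKS,Vu,KKMO,GK}. These theorems concern a given hypergraph, which corresponds to freelancers who are always available. For a $D$-regular hypergraph satisfying our margin condition, the theorem of Gould and Kelly \cite{GK} leaves at most a fraction $K^{-1/2+\eta}\log^A D$ uncovered, for fixed $d$, small fixed $\eta>0$, a constant $A=A(d,\eta)$, and large $D$. Locating the critical size requires a bound that is free of $D$, allows arbitrary weights and arbitrarily small availability probabilities, and holds for each job type separately. We prove such a bound, with explicit dependence on $d$ and with the order in $K$ that is optimal under random availability.

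Our inequalities are a rooted form of the spread condition from the theory of thresholds \cite{Tal,FKNP}. That theory finds one structure in a random set, whereas we must pack many at prescribed rates. The formula for $n_*$ resembles the density that governs almost-spanning packings in random graphs \cite{Ruc}. For pairs, similar inequalities occur in linear programs for dynamic matching \cite{AS,CILLN}. Market thickness under random compatibilities is studied in \cite{AAGK,ALO}.

The main tool is a new allocation scheme. Like the random greedy process of \cite{Spe}, it hires teams at random times. Like the nibble of \cite{AKS}, it wastes some resources on purpose. In \cite{AKS} the waste equalizes survival probabilities. Here it makes the survival events \emph{exactly independent} at all times, so no errors accumulate and the analysis reduces to one moment bound. The construction combines the Margulis--Russo formula \cite{Rus} with the routing of transitions along canonical paths \cite{JS}.

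\section{System Model}
\label{sec:model}

We use the non-decomposable systems of \cite{CVV}, with integer hours and independent freelancers.

There are $S$ skills and a finite set $V$ of freelancers. Freelancer $v$ belongs to a category and offers $h_{v,s}\in\Z_+$ hours of skill $s$. In each epoch $v$ is available with probability $p_v\in(0,1]$, independently of other freelancers and epochs. Unused hours expire at the end of the epoch. For $T\subseteq V$ we write $p(T)=\prod_{v\in T}p_v$.

There are $N$ job types. A job of type $j$ needs $r_{j,s}\in\Z_+$ hours of skill $s$, where $1\le\sum_s r_{j,s}\le d$ and $d\ge2$. It accepts freelancers from a set $\mathcal N(j)$ of categories, and all its hours must be allocated in one epoch. An \emph{inflexible} job must take all its hours from one category, and a \emph{flexible} job need not. Both kinds are allowed.

The arrival vectors $A(t)\in\Z_+^N$ are i.i.d., independent of availability, with mean $\lambda$ and finite second moments. If $D(t)$ counts the jobs allocated in epoch $t$, the backlog satisfies
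\[
Q(t+1)=Q(t)+A(t)-D(t),\qquad Q(1)=0 .
\]

\begin{definition}
A rate $\lambda$ is \emph{stabilizable} if some policy has $\sup_t\EX[Q_j(t)]<\infty$ for all $j$. The \emph{capacity region} $\C$ is the closure of the set of stabilizable rates.
\end{definition}

The \emph{outer region} $\Cout$ of \cite{CVV} consists of the $\lambda\ge0$ such that, for every skill $s$ and every set $J$ of job types,
\[
\sum_{j\in J}\lambda_jr_{j,s}\le\sum_{v\text{ accepted by some }j\in J}p_vh_{v,s}.
\]

A \emph{slot} is one hour of one skill of one freelancer. The owner of slot $a$ is denoted $v(a)$.

\begin{definition}
A \emph{team} $e$ is a set of slots labeled with a job type $j=j(e)$. It has exactly $r_{j,s}$ slots of each skill $s$, and its owners have categories in $\mathcal N(j)$, all equal if $j$ is inflexible. Its set of owners is $V(e)$. The team is \emph{simple} if its slots have distinct owners.
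\end{definition}

Once the category of each inflexible job is fixed, assigning hours to tasks is a transportation problem with integer data, and so has an integer solution whenever it has any. Hence a collection of jobs can be allocated if and only if it can be given disjoint teams whose owners are available.

\section{Capacity and the Team Region}
\label{sec:capacity}

Independence alone does not make the outer region accurate. If a job needs two freelancers who are each available with probability $p$, the outer region allows rate $p$ and the capacity is $p^2$. We add the constraints that this example violates.

A \emph{plan} $x$ assigns a hiring rate $x_e\ge0$ to every team. It serves type $j$ at rate $\lambda_j(x)=\sum_{e:j(e)=j}x_e$. It is \emph{simple} if it is supported on simple teams. For a slot $a$ and a set $T\subseteq V\setminus\{v(a)\}$, let
\[
x(a;T)=\sum_{e:\ a\in e,\ T\subseteq V(e)}x_e
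\]
be the rate at which $a$ is used together with all the freelancers in $T$.

\begin{definition}
For $K\ge1$, a plan is \emph{$K$-thick} if
\begin{equation}
x(a;T)\le p_{v(a)}\,p(T)\,K^{-|T|}
\label{eq:thick}
\end{equation}
for every slot $a$ and every $T\subseteq V\setminus\{v(a)\}$, including $T=\emptyset$. The \emph{team region} is $\Cteam=\{\lambda(x):x\text{ is $1$-thick}\}$. We also write $\Csim_K=\{\lambda(x):x\text{ is simple and $K$-thick}\}$.
\end{definition}

Both regions are polytopes. For fixed $d$, they are described by linear programs of size polynomial in the numbers of slots and job types. Summing the constraints with $T=\emptyset$ shows that $\Cteam\subseteq\Cout$.

\begin{theorem}
\label{thm:team}
Let $\gamma_0=4^{1-d}/d^2$. In every market of Sec.~\ref{sec:model},
\[
\gamma_0\,\Cteam\subseteq\C\subseteq\Cteam .
\]
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{app:regions}.
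\end{IEEEproof}

The parameter $K$ measures size. A plan $x$ is $K$-thick exactly when $x/K$ is $1$-thick for the availability probabilities $p_v/K$. So $K$ is a factor by which supply and demand can both be shrunk before the plan violates a necessary condition. When this factor is large, almost nothing is lost.

\begin{theorem}
\label{thm:thick}
Let $K>64\,d\ln d$ and $\gamma_K=1-8\sqrt{d\ln d/K}$. In every market of Sec.~\ref{sec:model},
\[
\gamma_K\,\Csim_K\subseteq\C .
\]
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{app:regions}.
\end{IEEEproof}

Neither theorem needs a lower bound on the supply of any skill or on the rate of any job type. A freelancer may have many skills and serve many teams in one epoch.

The restriction to simple plans in Thm.~\ref{thm:thick} cannot be dropped. Suppose one freelancer is always available for three hours and each job needs two hours. Rate $1/2$ on each pair of slots is $K$-thick for every $K$ and has total rate $3/2$, but the capacity is $1$.

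The next result shows that the order $K^{-1/2}$ in Thm.~\ref{thm:thick} is optimal, and that the factor in Thm.~\ref{thm:team} must be exponentially small in $d$.

\begin{proposition}
\label{prop:sharp}
For all integers $d\ge2$ and $K\ge1$, there is a market with one job type in which the rate $K$ lies in $\Csim_K$, but every stabilizable rate is at most $K\big(1-\frac1{4\sqrt K}\big)$. For $K=1$, every stabilizable rate is also at most $(3/4)^{d-1}$.
\end{proposition}
\begin{IEEEproof}
Given in Appendix~\ref{app:sharp}.
\end{IEEEproof}

\section{Decentralized Allocation}
\label{sec:scheme}

The MaxWeight scheme of \cite{CVV} solves an NP-hard packing problem in each epoch. Its linear relaxation gives up as much as one job of each type per epoch, which is too much when the rates $\lambda_j$ are small. We now describe a scheme whose loss is multiplicative for every team.

\subsection{BalancedHire Allocation}

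Fix a plan $x$ and a total order on the slots. For $a\in e$, let $e_a^-$ and $e_a^+$ be the sets of slots of $e$ that come before and after $a$. In a given epoch, let $\Omega$ be the set of slots with available owners, and let $\mathcal E$ be the set of teams $e\subseteq\Omega$ with $x_e>0$. Give $e\in\mathcal E$ the weight $z_e=x_e/p(V(e))$.

Within the epoch a clock $u$ runs from $0$ to $1$. Every slot starts \emph{open}, and becomes \emph{closed} when it is hired as part of a team or withdrawn on its own. For $u\in(0,1)$, $B\subseteq\Omega$, $a\in\Omega\setminus B$, and $a\in e\in\mathcal E$, define
\begin{equation}
g_{e,a}(B)=\frac{z_e\,\mathbf 1\{B\cap e=e_a^-\}}{u^{|e_a^-|}(1-u)^{|e_a^+|}},
\qquad
\ell_a(B)=\sum_{f\in\mathcal E:\ a\in f}g_{f,a}(B).
\label{eq:load}
\end{equation}
For $W\subseteq\Omega\setminus e$, define
\begin{equation}
M_e(W)=\max_{a\in e}\ \ell_a(W\cup e_a^-).
\label{eq:M}
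\end{equation}
We suppress the dependence on $u$.

To interpret these quantities, think of hiring a team as closing its slots one by one in order. This is a path through the subsets of $\Omega$. The quantity $\ell_a(B)$ is the total load that such paths put on the step from $B$ to $B\cup\{a\}$, relative to the load if slots closed independently. The scheme scales the rate of each team by the inverse of the largest load on its path. Withdrawals then bring the load of every step up to exactly one.

\begin{algorithm}[h]
\caption{BalancedHire Allocation}
\begin{algorithmic}
\STATE Input: a plan $x$ and the available slots $\Omega$
\STATE Output: disjoint hired teams
\STATE Start with the closed set $W=\emptyset$. For $u\in(0,1)$, run the following Markov process.
\STATE \textbf{Hire:} each $e\in\mathcal E$ disjoint from $W$ is hired, and its slots join $W$, at rate
\[
q_e(W)=\frac{z_e}{(1-u)^{|e|}\,M_e(W)} .
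\]
\STATE \textbf{Withdraw:} each $a\in\Omega\setminus W$ joins $W$ unused at rate
\[
w_a(W)=\frac1{1-u}\Bigg(1-\sum_{e\in\mathcal E:\ a\in e}\frac{g_{e,a}(W)}{M_e(W\setminus e)}\Bigg).
\]
\STATE Each hired team serves a waiting job of its type, if one remains.
\end{algorithmic}
\end{algorithm}

A \emph{$u$-random subset} of a set contains each element independently with probability $u$. The following holds for arbitrary positive weights.

\begin{proposition}
\label{prop:exact}
Fix $\Omega$. All rates in BalancedHire lie in $[0,1/(1-u)]$. At each time $u<1$, the closed set is a $u$-random subset of $\Omega$. For every $e\in\mathcal E$,
\begin{equation}
\Pr(e\text{ is hired}\mid\Omega)=z_e\int_0^1\EX\Big[\frac1{M_e(W)}\Big]\,du ,
\label{eq:exact}
\end{equation}
where $W$ is a $u$-random subset of $\Omega\setminus e$.
\end{proposition}
\begin{IEEEproof}
Given in Appendix~\ref{app:exact}.
\end{IEEEproof}

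Averaging over availability gives a guarantee for each team.

\begin{theorem}
\label{thm:hire}
If $x$ is $1$-thick, BalancedHire hires each team $e$ with probability at least $\gamma_0x_e$. If $x$ is simple and $K$-thick with $K>64\,d\ln d$, it does so with probability at least $\gamma_Kx_e$.
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{app:hire}.
\end{IEEEproof}

The platform can use a fixed plan. If the arrival rates are unknown, it can instead choose the plan by the MaxWeight principle \cite{TE}, which here means solving a linear program.

\begin{proposition}
\label{prop:stable}
Let $\mathcal X$ be the set of $1$-thick plans and $\gamma=\gamma_0$, or the set of simple $K$-thick plans and $\gamma=\gamma_K$ with $K>64\,d\ln d$. Let $\lambda=c\gamma\lambda(x^*)$ for some $x^*\in\mathcal X$ and $0<c<1$. Then BalancedHire with plan $x^*$ stabilizes $\lambda$. So does BalancedHire with a plan that maximizes $\sum_jQ_j(t)\lambda_j(x)$ over $\mathcal X$ in each epoch, with a fixed rule for ties.
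\end{proposition}
\begin{IEEEproof}
Given in Appendix~\ref{app:stable}.
\end{IEEEproof}

\subsection{Implementation}

Once the plan is posted, all decisions are local. Each team and each slot carries a Poisson clock of rate $1/(1-u)$. When the clock of an open slot or a fully open team rings, it acts with probability $(1-u)w_a$ or $(1-u)q_e$, respectively. A team inspects only the teams that meet it. A slot inspects only the teams that meet one of its own teams.

In the time scale $\tau=-\ln(1-u)$ the clocks have rate one. By Prop.~\ref{prop:exact}, some slot is open at time $\tau$ with probability at most $|\Omega|\exp(-\tau)$. For nonempty $\Omega$, the expected number of rings before all slots close is therefore at most $(|\Omega|+|\mathcal E|)(1+\ln|\Omega|)$, which is polynomial for fixed $d$.

\section{Single-Category Systems and Critical Size}
\label{sec:size}

In one basic case the linear program can be solved explicitly. A \emph{specialist market} has one category. Each freelancer has one skill, and those with skill $s$ offer $h_s\ge1$ hours. A job of type $j$ needs one hour of each skill in a set $S_j$, where $1\le|S_j|\le d$. In the market of \emph{size} $n>0$, the numbers of available freelancers of the different skills are independent Poisson variables with means $n\mu_s>0$, drawn afresh in each epoch.

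Fix a demand profile $\lambda$. For a nonempty set $R$ of skills, put
\[
\lambda[R]=\sum_{j:\ R\subseteq S_j}\lambda_j,\qquad
\mu_R=\prod_{s\in R}\mu_s,\qquad
h_R=\min_{s\in R}h_s .
\]
The rate $n\lambda$ lies in the outer region at size $n$ if and only if
\begin{equation}
\lambda[\{s\}]\le h_s\mu_s\quad\text{for all }s,
\label{eq:outer}
\end{equation}
a condition that does not involve $n$. Assume that some job type with positive rate needs at least two skills, and define the \emph{critical size}
\begin{equation}
n_*=\max_{R:\ |R|\ge2}\left(\frac{\lambda[R]}{h_R\,\mu_R}\right)^{1/(|R|-1)} .
\label{eq:nstar}
\end{equation}

\begin{theorem}
\label{thm:size}
Consider a specialist market satisfying \eqref{eq:outer}, and let $0<\alpha<1$.
\begin{enumerate}
\item If $n<(1-\alpha)n_*$, then $(1-\alpha)n\lambda$ is not stabilizable at size $n$.
\item If $n>64\,\alpha^{-2}d\ln d\cdot n_*$, then $(1-\alpha)n\lambda$ is stabilizable at size $n$.
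\item There is such a market with $d=2$ and $n_*=1$ in which $(1-\alpha)n\lambda$ is not stabilizable for any $n$ with $1\le n<1/(7\alpha^2)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{app:size}.
\end{IEEEproof}

By \eqref{eq:outer} we always have $n_*\le1/\min_s\mu_s$, which is the size at which the rarest skill has one freelancer per epoch on average. So abundance of every skill is sufficient, but it can be far more than is necessary.

For example, let $h_s=\mu_s=1$. Suppose every job type needs $d$ skills, every skill occurs in $D$ job types, and two job types share at most one skill. The axis-parallel lines of the grid $\{1,\dots,d\}^D$ have these properties. With $\lambda_j=1/D$, every skill is fully loaded and
\[
n_*=D^{-1/(d-1)} .
\]
Fix $d$, let $D\to\infty$, and take $n_*\ll n\ll1$. Each skill is then absent from a given epoch with probability $\exp(-n)\to1$, yet the market can sell a fraction $1-o(1)$ of all hours offered. For $d\ge3$, pairs of skills would have suggested the much smaller size $1/D$, so the larger sets in \eqref{eq:nstar} are needed.

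\section{Conclusion}

For independent freelancers and non-decomposable jobs of bounded integer size, first moments of sub-teams determine the capacity region up to a constant factor. Simple plans that satisfy these constraints with margin $K$ can be realized by local decisions with relative loss of order $K^{-1/2}$, which is optimal in the worst case. In specialist markets this locates the size at which the outer region becomes nearly attainable.

We have not determined the best dependence on $d$ in Thms.~\ref{thm:thick} and~\ref{thm:size}. It is also open whether the GreedyJob scheme of \cite{CVV}, which needs no plan, becomes efficient at a size comparable to $n_*$.

\appendices

\section{Proof of Theorems \ref{thm:team} and \ref{thm:thick}}
\label{app:regions}

The inclusions $\gamma_0\Cteam\subseteq\C$ and $\gamma_K\Csim_K\subseteq\C$ follow from Prop.~\ref{prop:stable} by letting $c\to1$. It remains to show $\C\subseteq\Cteam$.

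Take a policy that stabilizes $\lambda$, and represent its allocation in each epoch by disjoint teams. Define the plan
\[
x_e^{(\tau)}=\frac1\tau\sum_{t=1}^\tau\Pr(e\text{ serves a job in epoch }t).
\]
In any epoch at most one team containing slot $a$ serves a job. If its owners include $T$, then all of $T\cup\{v(a)\}$ are available, an event of probability $p_{v(a)}p(T)$. Hence $x^{(\tau)}$ is $1$-thick. Summing the backlog recursion gives
\[
\lambda(x^{(\tau)})=\lambda-\frac{\EX[Q(\tau+1)]}{\tau}\longrightarrow\lambda .
\]
Since $\Cteam$ is closed, it contains every stabilizable rate, and therefore contains $\C$.

\section{Proof of Proposition \ref{prop:sharp}}
\label{app:sharp}

Take $d$ skills and one job type that needs one hour of each. Each skill has $2K$ freelancers, who offer one hour of it and are available with probability $1/2$. All $(2K)^d$ teams are simple. Give each the rate $K/(2K)^d$. Then $x(a;T)$ is either $0$ or
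\[
\frac{K}{(2K)^{1+|T|}}=2^{-1-|T|}K^{-|T|},
\]
so the plan is $K$-thick, with total rate $K$.

Let $H_s$ be the number of available freelancers of skill $s$. Any stabilizable rate is at most
\[
\EX\big[\min_sH_s\big]\le\EX[\min(H_1,H_2)]=K-\tfrac12\EX|X|,\qquad X=H_1-H_2 .
\]
The variable $X$ is a sum of $4K$ independent variables uniform on $\{-1/2,1/2\}$. So $\EX X^2=K$ and $\EX X^4\le3K^2$. H\"older's inequality gives
\begin{equation}
\EX|X|\ge\frac{(\EX X^2)^{3/2}}{(\EX X^4)^{1/2}} ,
\label{eq:holder}
\end{equation}
and hence $\frac12\EX|X|\ge\frac12\sqrt{K/3}\ge\sqrt K/4$. For $K=1$ we also have
\[
\EX\big[\min_sH_s\big]\le\EX[H_1]\prod_{s=2}^d\Pr(H_s\ge1)=(3/4)^{d-1}.
\]

\section{Proof of Proposition \ref{prop:exact}}
\label{app:exact}

\emph{Rates.} If $a$ is the first slot of $e$ and $W\cap e=\emptyset$, then
\[
M_e(W)\ge g_{e,a}(W)=z_e(1-u)^{1-|e|}>0 .
\]
Thus all rates are well defined and $0<q_e\le1/(1-u)$.

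If $g_{e,a}(W)>0$, then $(W\setminus e)\cup e_a^-=W$, and so $M_e(W\setminus e)\ge\ell_a(W)$. By \eqref{eq:load}, the sum in the definition of $w_a$ lies in $[0,1]$. Thus $0\le w_a\le1/(1-u)$.

\emph{Law of the closed set.} Let $\pi_u(B)=u^{|B|}(1-u)^{|\Omega|-|B|}$. For a function $\phi$ on subsets of $\Omega$, write $\nabla_a\phi(B)=\phi(B\cup\{a\})-\phi(B)$. Differentiating the product measure one coordinate at a time gives the Margulis--Russo formula
\begin{equation}
\frac{d}{du}\sum_B\pi_u(B)\phi(B)=\sum_B\sum_{a\notin B}\frac{\pi_u(B)}{1-u}\,\nabla_a\phi(B).
\label{eq:russo}
\end{equation}
We show that the right side is the $\pi_u$-average of the generator of BalancedHire applied to $\phi$.

For $W\cap e=\emptyset$, telescoping gives
\[
\phi(W\cup e)-\phi(W)=\sum_{a\in e}\nabla_a\phi(W\cup e_a^-).
\]
For fixed $a\in e$, the map $W\mapsto B=W\cup e_a^-$ is a bijection onto the sets with $B\cap e=e_a^-$. Under this map $\pi_u(W)=\pi_u(B)\,((1-u)/u)^{|e_a^-|}$. Since $|e|=|e_a^-|+|e_a^+|+1$,
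\[
\pi_u(W)\,q_e(W)=\frac{\pi_u(B)}{1-u}\cdot\frac{g_{e,a}(B)}{M_e(B\setminus e)} .
\]
The hiring transitions therefore contribute
\[
\sum_B\sum_{a\notin B}\frac{\pi_u(B)}{1-u}\,\nabla_a\phi(B)\sum_{e\in\mathcal E:\ a\in e}\frac{g_{e,a}(B)}{M_e(B\setminus e)} .
\]
The withdrawals contribute $\sum_B\sum_{a\notin B}\pi_u(B)\,w_a(B)\,\nabla_a\phi(B)$. By the definition of $w_a$, these two contributions add up to the right side of \eqref{eq:russo}.

So $\pi_u$ solves the forward equation of the process, and $\pi_0$ is the point mass at $\emptyset$. On each interval $(0,1-\delta]$ this is a finite linear system with bounded continuous coefficients. Its solution with given initial value is unique by Gr\"onwall's inequality. Hence the closed set has law $\pi_u$.

\emph{Hiring probability.} A team is hired at most once. Its hiring probability is therefore its expected number of hires,
\[
\int_0^1\sum_{W\subseteq\Omega\setminus e}\pi_u(W)\,q_e(W)\,du .
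\]
Since $\pi_u(W)/(1-u)^{|e|}$ is the law of a $u$-random subset of $\Omega\setminus e$, this equals \eqref{eq:exact}.

\section{Proof of Theorem \ref{thm:hire}}
\label{app:hire}

Fix a team $e$ with $x_e>0$. Its owners are all available with probability $p(V(e))$, and $p(V(e))z_e=x_e$. Averaging \eqref{eq:exact} over availability and applying Jensen's inequality gives
\begin{equation}
\Pr(e\text{ is hired})\ge x_e\int_0^1\frac{du}{\overline M(u)},
\qquad
\overline M(u)=\EX\big[M_e(W)\mid e\subseteq\Omega\big].
\label{eq:jensen}
\end{equation}
Here the expectation is over both $\Omega$ and the $u$-random subset $W$ of $\Omega\setminus e$.

\emph{A product representation of the load.} Fix $u\in(0,1)$ and $a\in e$. Put $\bar u=\min(u,1-u)$ and $v_0=v(a)$. Give every freelancer $v$ an availability indicator $I_v\sim\mathrm{Bernoulli}(p_v)$ and every slot $b$ a mark $\omega_b\sim\mathrm{Bernoulli}(u)$, all independent. The \emph{state} of $v$ consists of $I_v$ and the marks of its slots. For each team $f\ni a$ with $x_f>0$, define
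\[
Y_f=\frac{x_f}{p_{v_0}}\prod_{v\in V(f)\setminus\{v_0\}}\frac{I_v}{p_v}\ \prod_{b\in f_a^-}\frac{\omega_b}{u}\ \prod_{b\in f_a^+}\frac{1-\omega_b}{1-u},
\qquad Y=\sum_{f}Y_f .
\]
For $U\subseteq V\setminus\{v_0\}$, let $\F_U$ be the $\sigma$-field generated by the states of $U\cup\{v_0\}$. Let $U_0=V(e)\setminus\{v_0\}$, so that $|U_0|\le d-1$.

Consider the event that $I_v=1$ for all $v\in V(e)$ and that the slots of $e$ with mark $1$ are exactly those in $e_a^-$. By \eqref{eq:load}, the law of $Y$ given this event is the law of $\ell_a(W\cup e_a^-)$ given $e\subseteq\Omega$. The event belongs to $\F_{U_0}$. So any deterministic bound on $\EX[Y^k\mid\F_{U_0}]$ also bounds the $k$th moment of that load.

The factors of $Y_f$ that belong to freelancers outside $U\cup\{v_0\}$ have mean one, and are independent of each other and of $\F_U$. Writing $T=V(f)\cap U$, we get
\begin{equation}
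\EX[Y_f\mid\F_U]\le\frac{x_f}{p_{v_0}\,p(T)}\ \bar u^{-\nu(f,U)},
\label{eq:term}
\end{equation}
where $\nu(f,U)$ is the number of slots of $f\setminus\{a\}$ owned by $U\cup\{v_0\}$. The teams $f$ with a given $T$ have total rate at most $x(a;T)$.

\emph{General $1$-thick plans.} Here $\nu(f,U_0)\le d-1$. Summing \eqref{eq:term} and using \eqref{eq:thick},
\[
\EX[Y\mid\F_{U_0}]\le\bar u^{1-d}\sum_{T\subseteq U_0}\frac{x(a;T)}{p_{v_0}\,p(T)}\le(2/\bar u)^{d-1}.
\]
Bounding the maximum in \eqref{eq:M} by the sum gives $\overline M(u)\le d\,(2/\bar u)^{d-1}$. Since $\int_0^1\bar u^{d-1}du=2^{1-d}/d$, the integral in \eqref{eq:jensen} is at least $4^{1-d}/d^2=\gamma_0$.

\emph{Simple $K$-thick plans.} Now $\nu(f,U)=|T|$. For every $U\subseteq V\setminus\{v_0\}$, \eqref{eq:term} and \eqref{eq:thick} give
\begin{equation}
\EX[Y\mid\F_U]\le\sum_{T\subseteq U}(K\bar u)^{-|T|}\le\exp\Big(\frac{|U|}{K\bar u}\Big).
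\label{eq:cond}
\end{equation}

Put $\beta=(d-1)/(K\bar u)$ and let $k\ge1$ be an integer. A product $Y_{f_1}\cdots Y_{f_{k-1}}$ is $\F_U$-measurable for
\[
U=\big(U_0\cup V(f_1)\cup\dots\cup V(f_{k-1})\big)\setminus\{v_0\},\qquad |U|\le k(d-1).
\]
Expand $Y^k=\sum Y_{f_1}\cdots Y_{f_{k-1}}Y$ and apply \eqref{eq:cond} to the last factor of each term. This yields $\EX[Y^k\mid\F_{U_0}]\le\exp(k\beta)\,\EX[Y^{k-1}\mid\F_{U_0}]$. By induction,
\[
\EX[Y^k\mid\F_{U_0}]\le\exp\big(\beta k(k+1)/2\big).
\]
This holds for each of the at most $d$ slots $a\in e$. Bounding the $k$th power of the maximum by the sum of the $k$th powers, and using Jensen's inequality,
\[
\overline M(u)\le\exp\Big(\frac{\ln d}{k}+\frac{\beta(k+1)}2\Big).
\]
With $k=\lceil\sqrt{2\ln d/\beta}\,\rceil$, the exponent is at most $\beta+\sqrt{2\beta\ln d}$. Since $1-\exp(-\beta)\le\min(1,\beta)\le\sqrt\beta$,
\[
\frac1{\overline M(u)}\ge1-\sqrt\beta\,\big(1+\sqrt{2\ln d}\,\big).
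\]
Finally, $\int_0^1\bar u^{-1/2}du=2\sqrt2$. So the integral in \eqref{eq:jensen} is at least
\[
1-\big(2\sqrt2+4\sqrt{\ln d}\,\big)\sqrt{\frac{d-1}K}\ \ge\ 1-8\sqrt{\frac{d\ln d}K}=\gamma_K,
\]
where we used $2\sqrt2\le4\sqrt{\ln2}$.

\section{Proof of Proposition \ref{prop:stable}}
\label{app:stable}

Types with $\lambda_j=0$ have empty queues forever, so we ignore them. Let $\Delta_j(t)$ be the number of hired teams of type $j$, which is at most the number of slots. Then $Q(t+1)=(Q(t)+A(t)-\Delta(t))^+$, and $Q$ is a Markov chain under either rule.

Put $\psi(Q)=\sum_j\lambda_jQ_j$ and $\delta=1/c-1>0$. Under either rule, Thm.~\ref{thm:hire} gives
\[
\EX\Big[\sum_jQ_j\Delta_j\ \Big|\ Q\Big]\ge\gamma\sum_jQ_j\lambda_j(x^*)=(1+\delta)\,\psi(Q).
\]
Let $b<\infty$ be a uniform bound on $\EX[\|A-\Delta\|^2\mid Q]$. Let $F=\{Q:\psi(Q)\le b/\delta\}$, a finite set containing $0$. Then
\[
\EX\big[\|Q(t+1)\|^2-\|Q(t)\|^2\mid Q(t)=Q\big]\le b-2\delta\psi(Q)\le-\delta\psi(Q)+b\,\mathbf 1\{Q\in F\}.
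\]

Start a copy $(\tilde Q_k)_{k\ge0}$ of the chain at $y\in F$, and let $\sigma\ge1$ be its first return time to $F$. Summing the drift inequality up to $\min(\sigma,k)$ and letting $k\to\infty$ gives
\[
\EX_y\Big[\sum_{k<\sigma}\psi(\tilde Q_k)\Big]\le\frac{\|y\|^2+b}{\delta}.
\]
Since $Q(1)=0\in F$, we may decompose according to the last visit to $F$ up to time $t$:
\[
\EX[\psi(Q(t))]=\sum_{y\in F}\sum_{k=0}^{t-1}\Pr(Q(t-k)=y)\,\EX_y\big[\psi(\tilde Q_k)\mathbf 1\{k<\sigma\}\big]\le\sum_{y\in F}\frac{\|y\|^2+b}{\delta}.
\]
This bound does not depend on $t$, so the system is stable.

\section{Proof of Theorem \ref{thm:size}}
\label{app:size}

Let $H_s$ be the number of available freelancers of skill $s$ in an epoch.

\emph{Part 1.} Let $R$ attain the maximum in \eqref{eq:nstar}. The number of jobs allocated in an epoch that need all skills in $R$ is at most $\min_{s\in R}h_sH_s$. As the $H_s$ are nonnegative integers, this is at most $h_R\prod_{s\in R}H_s$. Stability therefore requires
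\[
(1-\alpha)\,n\,\lambda[R]\le h_R\,n^{|R|}\mu_R .
\]
This gives $n\ge(1-\alpha)^{1/(|R|-1)}n_*\ge(1-\alpha)n_*$.

\emph{Part 2.} By hypothesis $8\sqrt{d\ln d\cdot n_*/n}<\alpha$. So we can choose $\rho\in(0,1)$ such that $K=\rho n/n_*$ satisfies $K>64\,d\ln d$ and $\rho\gamma_K>1-\alpha$.

We first reduce to a market of Sec.~\ref{sec:model}. In each epoch, distribute the freelancers of skill $s$ independently and uniformly among $m$ positions. The positions are occupied independently, each with probability $1-\exp(-n\mu_s/m)$. For large $m$ this is at least $\rho n\mu_s/m$ for all $s$. Keep one freelancer in each occupied position, and then discard these freelancers independently so that the occupation probability becomes exactly $\rho n\mu_s/m$. The positions now act as a finite set of independent freelancers.

In this market, type $j$ has $\prod_{s\in S_j}(mh_s)$ teams, all simple. Divide the rate $\rho n\lambda_j$ equally among them. Let $a$ be a slot of skill $s_0$. Then $x(a;T)=0$ unless the members of $T\cup\{v(a)\}$ have distinct skills. In that case let $R$ be the set of their skills, so that $|R|=|T|+1$. We have
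\[
x(a;T)=\frac{\rho n\,\lambda[R]}{h_{s_0}\,m^{|R|}},
\qquad
p_{v(a)}\,p(T)=\Big(\frac{\rho n}m\Big)^{|R|}\mu_R .
\]
Hence
\[
\frac{x(a;T)}{p_{v(a)}\,p(T)}=\frac{\lambda[R]}{h_{s_0}\,\mu_R\,(\rho n)^{|T|}}\le\Big(\frac{n_*}{\rho n}\Big)^{|T|}=K^{-|T|}.
\]
The inequality follows from \eqref{eq:outer} if $T=\emptyset$, and from \eqref{eq:nstar} and $h_{s_0}\ge h_R$ otherwise. So the plan is simple and $K$-thick, with rate $\rho n\lambda$. Prop.~\ref{prop:stable} with $c=(1-\alpha)/(\rho\gamma_K)<1$ shows that $(1-\alpha)n\lambda$ is stabilizable.

\emph{Part 3.} Take two skills with $h_s=\mu_s=1$, and one job type that needs both, with $\lambda=1$. Then $n_*=1$. With $X=H_1-H_2$, any stabilizable rate is at most $n-\frac12\EX|X|$. The second and fourth cumulants of $X$ both equal $2n$. So $\EX X^2=2n$ and $\EX X^4=2n+12n^2\le14n^2$ for $n\ge1$. By \eqref{eq:holder}, $\frac12\EX|X|\ge\sqrt{n/7}$. Stability of $(1-\alpha)n$ thus requires $\alpha n\ge\sqrt{n/7}$, that is, $n\ge1/(7\alpha^2)$.

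\end{document}
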